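\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Cl}{C_{\mathrm{lin}}}

\title{Improved bounds on the worst-case capacity of sum-networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study directed acyclic networks in which each of $n$ terminals must
recover, without error, the sum of $m$ sources over a finite abelian group,
and every source has a path to every terminal. With $N=\min\{m,n\}\ge2$,
Rai, Dey and Shenvi showed that rate $2/N$ is always achievable. We improve
this for every $N\ge4$. For $m=n$, linear codes always achieve
$(1-o(1))\ln N/(N\ln\ln N)$, which is optimal up to a factor $O(\ln\ln N)$.
The gain over $2/N$ is unbounded whenever $\max\{m,n\}=N^{1+o(1)}$. With no
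restriction on $\max\{m,n\}$, linear codes achieve $(\ee-o(1))/N$, and no
guarantee above $(2+\sqrt2)/N$ is possible. With four sources and at least
ten terminals, the worst-case capacity is exactly $5/9$.
\end{abstract}

\section{Introduction}

With network coding, one source can multicast at the smallest of its
min-cuts to the terminals \cite{acly}, and linear codes suffice
\cite{lyc,km}. Much less is understood about a {\it sum-network}, where $n$
terminals want the sum of $m$ independent sources. Call such a network
{\it connected} if every source has a path to every terminal, and put
$N=\min\{m,n\}$ and $M=\max\{m,n\}$. Ramamoorthy \cite{ram} proved that
connectivity guarantees rate $1$ when $N\le2$. This fails already for
$m=n=3$ \cite{rdk,rl}.

Rai, Dey and Shenvi \cite{rds} proved that connectivity guarantees rate
$2/N$ for all $N\ge2$. They showed that this is tight for $N=3$, and
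suspected that it is far from tight for larger $N$. Later work settled the
unsolvable networks with $m=n=3$ \cite{sd}, found three-source networks of
capacity $k/(k+1)$ \cite{rdas1}, and realized every positive rational
number as a capacity \cite{rdas2}. Tripathy and Ramamoorthy \cite{tr}
determined the capacity of many networks built from incidence structures,
and showed that no fixed min-cut keeps the capacity away from zero. To our
knowledge, $2/N$ has remained the best guarantee for all connected networks.

In this paper we improve that guarantee. Our main result
(Theorem~\ref{th:main}) is that, as $N\to\infty$, every connected
sum-network has linear coding capacity at least
\[
(1-o(1))\,\frac{\ln N}{N\,\ln\!\big(\tfrac MN\ln N\big)} .
\]
For $m=n$ this is within a factor $O(\ln\ln N)$ of the worst case. A
different code (Theorem~\ref{th:e}) beats $2/N$ for every $N\ge4$ and every
$M$, and asymptotically replaces the constant $2$ by $\ee$. For $N=4$ we
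find the best guarantee valid for all $M$, namely $5/9$. All results hold
over every nontrivial finite abelian group, and the upper bounds hold for
non-linear codes as well.

Section~\ref{sec:model} gives the model and some conventions.
Section~\ref{sec:capacity} proves the bounds, case by case.
Section~\ref{sec:disc} summarizes them and states the gaps that remain.

\section{System model and definitions}
\label{sec:model}

We use the model of \cite{rds}. The network is a finite directed acyclic
multigraph. The sources $s_1,\dots,s_m$ have no incoming edges and, without
loss of generality, the terminals have no outgoing edges. The alphabet is a
nontrivial finite abelian group $G$. In a $(k,l)$ code, $s_i$ holds
$X_i\in G^k$, and each edge carries an element of $G^l$ computed from the
data at its tail. For $A\subseteq[m]=\{1,\dots,m\}$ write
$X_A=(X_i)_{i\in A}$ and $S_A=\sum_{i\in A}X_i$. Every terminal must output
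$S_{[m]}$ for every input. The {\it capacity} is the supremum of $k/l$ over
such codes.

A code is {\it linear} if all its maps are given by integer matrices. Such
a code is also linear over any field structure on $G$. Let $C(m,n)$ and
$\Cl(m,n)$ be the infima of the capacity and of the linear coding capacity
over connected networks with $m$ sources and $n$ terminals. Then
$\Cl\le C$. Both are non-increasing in $n$, because one can add a terminal
with direct edges from all sources.

Transposing all matrices of a linear code gives a code for the reverse
network \cite{rd}, so $\Cl(m,n)=\Cl(n,m)$. In proving lower bounds we may
therefore assume $m=N$. We may also assume $G=\Z_q$, where $q$ is the
exponent of $G$, since correctness depends only on the transfer matrix
modulo $q$.

A {\it scheme} is a correct linear code in which different edges may carry
different numbers of symbols. The {\it load} of an edge is its number of
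symbols divided by $k$. A scheme with all loads at most $L$ gives rate at
least $1/L$. Running several schemes on disjoint parts of a longer block
realizes any rational convex combination of their load vectors.

The next lemma carries the determinant method of \cite{km} over to $\Z_q$.

\begin{lemma}\label{lem:ring}
Consider finitely many integer polynomials, each of which equals $\pm1$ at
some integer point. There is a commutative ring $R$, free of finite rank
over $\Z_q$, and a point over $R$ at which all of them are units.
\end{lemma}
\begin{proof}
Their product $\Phi$ is nonzero modulo every prime. Take $d\ge1$ with
$2^d>\deg\Phi$. By the Chinese remainder theorem, some monic $f\in\Z[z]$
of degree $d$ is irreducible modulo every prime $p\mid q$. Let
$R=\Z_q[z]/(f)$. Its maximal ideals are the $pR$, and each $R/pR$ is a
field of size $p^d$, over which $\Phi$ has a non-root. Lift these
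non-roots to a common point over $R$.
\end{proof}

An element of $R$ is a block of $d$ symbols of $\Z_q$, so an $R$-linear
scheme is a scheme with the same loads.

A {\it three-layer} network has {\it bottleneck} edges $b_j=(u_j,v_j)$,
edges $(s_i,u_j)$ for $i$ in a set $A_j$, edges from $v_j$ to the terminals
that {\it see} $b_j$, and direct edges from sources to terminals. All our
upper bounds use such networks. In those examples, a terminal has direct
edges from exactly the sources that feed none of the bottlenecks it sees.
Setting these sources to zero gives the following fact.

\smallskip\noindent
$(*)$ If a terminal sees exactly the $b_j$ with $j\in J$, then the messages
on these edges determine $S_A$ for $A=\bigcup_{j\in J}A_j$.

\section{Capacity of sum-networks}
\label{sec:capacity}

We begin with one tool for lower bounds and one for upper bounds. Let $Y_A$
be a linear function of $X_A$ for each $A\subseteq[m]$. Call this family
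{\it mergeable} if $Y_{[m]}=S_{[m]}$ and every $Y_{A\cup B}$ is a linear
function of $(Y_A,Y_B)$. The two-source code of \cite{ram} has this form,
and the notion is akin to the duplicate-insensitive synopses of \cite{nath}.

\begin{lemma}\label{lem:merge}
Given a mergeable family, every connected network with $m$ sources has a
scheme in which each edge carries $Y_A$, where $A$ is the set of sources
that reach its tail.
\end{lemma}
\begin{proof}
The set of a non-source node is the union of the sets of its incoming
edges, so the node merges their messages one at a time. The set of a
terminal is $[m]$.
\end{proof}

The second tool is an instance of a conditional inequality of Kaced,
Romashchenko and Vereshchagin \cite{krv}. We include the proof.

\begin{lemma}\label{lem:ent}
Let $Y_A$ and $Y_B$ be arbitrary functions of $X_A$ and $X_B$. Suppose
that, on all inputs, $Y_A$ determines $S_A$, $Y_B$ determines $S_B$, and the
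pair determines $S_{A\cup B}$. Let $i\in A\cap B$ and
$W=X_{(A\cap B)\setminus\{i\}}$. Then, for every joint distribution of the
sources,
\[
H(X_i|Y_A,W)+H(X_i|Y_B,W)\le H(X_i|W).
\]
\end{lemma}
\begin{proof}
Each term depends only on the law of $X_A$ or only on that of $X_B$. So we
may assume that $X_A$ and $X_B$ are independent given $X_{A\cap B}$. The
pair $(Y_A,Y_B)$ determines $S_{A\cap B}=S_A+S_B-S_{A\cup B}$, and with $W$
it determines $X_i$. Using the conditional independence,
\begin{align*}
H(X_i|W)&=I(X_i;Y_A,Y_B|W)\\
&\le I(X_i;Y_A|W)+I(X_i;Y_B|W),
\end{align*}
which is the claim.
\end{proof}

In the upper bounds we take the sources independent and uniform, and
normalize entropy so that $H(X_i)=1$. Every edge message then has entropy
at most $\lambda=l/k$.

\subsection{The case of $\min\{m,n\}=4$}

This is the first case left open in \cite{rds}, where the guarantee is
$1/2$.

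\begin{theorem}\label{th:four}
If $N=4$, then $\Cl(m,n)\ge5/9$. For $n\ge10$, we have
$C(4,n)=\Cl(4,n)=5/9$.
\end{theorem}
\begin{proof}
{\it Lower bound.} Let $X_i\in V=R^5$. For each unordered pair
$ij\subseteq[4]$ choose $x_{ij},y_{ij}\in V$. Let $\alpha_{ij}\in V^4$ have
$x_{ij}$ in position $\min\{i,j\}$, $-x_{ij}$ in position $\max\{i,j\}$,
and zero elsewhere. Define $\beta_{ij}$ from $y_{ij}$ in the same way. We
require the following for every labelling $\{i,j,g,h\}=[4]$.
\begin{enumerate}
\item[(a)] $x_{ij},x_{jg},y_{jg},x_{jh},y_{jh}$ form a basis of $V$.
\item[(b)] The ten vectors $\alpha,\beta$ of the five pairs other than
$ij$, restricted to positions $g,h$, form a basis of $V^2$.
\end{enumerate}
Each condition asks that a determinant be a unit, and each determinant
equals $\pm1$ at some integer point. For (a), use the standard basis
$e_1,\dots,e_5$. For (b), give the pairs $ig,jg$ the vectors
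$e_1,e_2,e_3,e_4$, the pairs $ih,jh$ the vectors $e_1,e_2,e_3,e_5$, and the
pair $gh$ the vectors $e_4,e_5$. By Lemma~\ref{lem:ring}, all the
conditions can be met together.

Regard $V^A$ as a submodule of $V^4$, and define $K_A\subseteq V^A$ as
follows. It is zero if $|A|\le1$, and $R\alpha_{ij}$ if $A=\{i,j\}$. If
$|A|=3$, it is spanned by the six vectors $\alpha,\beta$ of the pairs in
$A$. If $A=[4]$, it consists of all tuples with sum zero. These modules
increase with $A$. Let $Y_A$ be $X_A$ modulo $K_A$. By (a) and (b), the
given generators for $|A|=2,3$ extend to bases of $V^A$. So $Y_A$ consists
of $5,9,9,5$ symbols of $R$ for $|A|=1,2,3,4$.

To check mergeability, let $z\in V^{A\cup B}$ have restrictions
$z_A\in K_A$ and $z_B\in K_B$. We claim that $z\in K_{A\cup B}$. This is
clear if $A$ and $B$ are nested or disjoint. Up to symmetry, two cases
remain.

If $A=\{i,j\}$ and $j\in B\subseteq\{j,g,h\}$, then $z_j$ is both a
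multiple of $x_{ij}$ and a combination of $x_{jg},y_{jg},x_{jh},y_{jh}$. By
(a), $z_A=0$, so $z=z_B\in K_B$.

If $A=\{j,g,h\}$ and $B=\{i,g,h\}$, then $z_A-z_B$ is a combination of the
ten vectors in (b) that vanishes in positions $g,h$. Hence $z_A=z_B$, and
$z=z_A\in K_A$.

So $Y_{A\cup B}$ is a linear function on the image of $(Y_A,Y_B)$. It is
given by a matrix, because $\Z_q$ is injective as a module over itself.
Lemma~\ref{lem:merge} now gives rate $5/9$.

{\it Upper bound.} Take four bottlenecks, with $b_i$ fed by
$[4]\setminus\{i\}$ and carrying $Y_i$. Take a terminal for each bottleneck
and one for each pair of bottlenecks, ten in all. Put $\eta=H(Y_1)$, and
for $a=2,3,4$ put
\[
\omega_a=H(X_{[4]}|Y_1,Y_a)\ge4-\eta-\lambda .
\]
By $(*)$, the pair $(Y_1,Y_a)$ determines $S_{[4]}$, $X_1$ and $X_a$. So
$\omega_a=H(X_b|Y_1,Y_a)$ for either $b\notin\{1,a\}$. Apply
Lemma~\ref{lem:ent} to $Y_2,Y_3$ with $i=4$, conditioning the sources on
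each value of $Y_1$ and averaging. This gives
\[
H(X_4|Y_1,X_1)\ge\omega_2+\omega_3 .
\]
Also $H(X_2|Y_1,X_1,X_4)\ge H(X_2|Y_1,Y_4)=\omega_4$. The two left sides
add up to at most $H(X_2,X_3,X_4|Y_1)=3-\eta$. Thus
$3-\eta\ge3(4-\eta-\lambda)$, and so $9\le2\eta+3\lambda\le5\lambda$.
\end{proof}

\subsection{The case of arbitrary $m$ and $n$}

In reversed form, the code of \cite{rds} treats disjoint pairs of sources
separately. We use overlapping groups instead. The resulting recursion is
reminiscent of the phases in the broadcast scheme of Maddah-Ali and Tse
\cite{mat}.

\begin{theorem}\label{th:e}
For $N\ge2$, we have $\Cl(m,n)\ge1/L_N$, where
\[
L_N=\max_{1\le c<N}\ c\sum_{i=c}^{N-1}\frac1i\ \le\ 1+\frac{N-1}{\ee}.
\]
Moreover, $1/L_N>2/N$ for every $N\ge4$.
\end{theorem}
\begin{proof}
By induction on $N$, we construct a mergeable family on $N$ sources in
which $Y_A$ has load $D_N(N-|A|)$, where
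\[
D_N(0)=1,\qquad D_N(c)=c\sum_{i=c}^{N-1}\frac1i\quad(1\le c\le N).
\]
For $N=1$, take $Y_{\{1\}}=X_1$.

Suppose that the family for $N-1$ sources has block length $k$. Let
$a_1,\dots,a_{N-1}$ be the standard basis of $\Z^{N-1}$, and let $a_N$ be
the all-one vector. Any $N-1$ of these form a basis. So each
$X_i\in(G^k)^{N-1}$ has a unique expansion
$X_i=\sum_{j\ne i}a_j\otimes X_{ij}$ with $X_{ij}\in G^k$, and
\begin{equation}\label{eq:split}
S_{[N]}=\sum_{j=1}^N a_j\otimes\sum_{i\ne j}X_{ij}.
\end{equation}
For each $j$, apply a copy $Y^{(j)}$ of the smaller family to the inputs
$(X_{ij})_{i\ne j}$. Put $Y_A=(Y^{(j)}_{A\setminus\{j\}})_{j\in[N]}$ for
$A\ne[N]$, and $Y_{[N]}=S_{[N]}$. Two proper subsets are merged copy by
copy. If their union is $[N]$, this yields all the inner sums in
\eqref{eq:split}, and hence $S_{[N]}$. So the family is mergeable.

Let $A$ miss $c$ sources, where $1\le c<N$. Then $A\setminus\{j\}$ misses
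$c$ inputs of copy $j$ if $j\in A$, and $c-1$ inputs otherwise. With
$h=\sum_{i=c}^{N-2}1/i$, we have $D_{N-1}(c)=ch$ and
$D_{N-1}(c-1)=1+(c-1)h$. The load of $Y_A$ is therefore
\[
\frac{(N-c)ch+c(1+(c-1)h)}{N-1}=ch+\frac{c}{N-1}=D_N(c).
\]
This completes the induction. Since $D_N(N-1)=1$, the largest load is
$L_N$, and Lemma~\ref{lem:merge} applies.

Finally, $D_N(c)\le1+c\ln((N-1)/c)\le1+(N-1)/\ee$ for $1\le c<N$. This is
less than $N/2$ for $N\ge5$, and $L_4=11/6<2$.
\end{proof}

A guarantee that depends on $N$ alone cannot be much larger. The averaging
in the next proof is an entropy analogue of the sampling argument of
\cite{kkt}.

\begin{theorem}\label{th:upper}
For $m\ge2$ and $n\ge3^m$, we have $C(m,n)\le(2+\sqrt2)/m$.
\end{theorem}
\begin{proof}
For every nonempty proper $A\subset[m]$, take a bottleneck fed by $A$, with
message $Y_A$. Take a terminal for each pair $\{A,B\}$ with $A\cup B=[m]$.
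There are fewer than $3^m$ terminals. Choosing $B=[m]\setminus A$ and
$X_B=0$ shows that $Y_A$ determines $S_A$.

For $c\ge1$, $d\ge0$ and $c+d<m$, let $g(c,d)$ be the average of
\[
I\big(X_i;Y_{[m]\setminus P}\,\big|\,X_{[m]\setminus(P\cup Q\cup\{i\})}\big)
\]
over disjoint $P,Q,\{i\}$ with $|P|=c$ and $|Q|=d$. Then $g(c,0)=1$. For
$c,d\ge1$, Lemma~\ref{lem:ent} gives $g(c,d)+g(d,c)\ge1$. Now expand
$H(Y_A)=I(X_A;Y_A)$ by the chain rule, and average over all $A$ of size
$m-c$ and all orderings of $A$. This gives
$\sum_d g(c,d)\le\min\{m-c,\lambda\}$. Summing over $c$,
\begin{align*}
\frac{m^2}{4}&\le m-1+\frac12\binom{m-1}{2}\\
&\le\sum_{j=1}^{m-1}\min\{j,\lambda\}\le\int_0^m\min\{x,\lambda\}\,dx .
\end{align*}
If $\lambda\le m$, the integral is $(m^2-(m-\lambda)^2)/2$. Hence
$\lambda\ge m(1-1/\sqrt2)=m/(2+\sqrt2)$.
\end{proof}

\subsection{The case of comparable $m$ and $n$}

The last network has exponentially many terminals. When $m$ and $n$ are
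comparable, even the order $1/N$ can be improved.

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$ there is an $N_0$, depending only on
$\epsilon$, such that for all $m,n\ge N_0$,
\[
\Cl(m,n)\ge(1-\epsilon)\,\frac{\ln N}{N\,\ln\!\big(\tfrac MN\ln N\big)} .
\]
\end{theorem}

The code has three parts. A common generic code makes available to each
terminal all the sources except those behind a cut of at most $w$ edges.
The sum of the latter is supplied through a small set of hub nodes shared
by all terminals. One private symbol per terminal, sent along a short tree,
completes the sum. The following lemma gives the total cost.

\begin{lemma}\label{lem:main}
Let $1\le w\le r$ be integers and let $0<\rho<1$. Every connected
sum-network has a scheme with all loads at most
\[
L=\frac{m}{w+1}+1+nw\big(\rho+\ee^{-\rho r}\big)
+\Big(\frac{\ee r}{w}\Big)^{w}.
\]
\end{lemma}
\begin{proof}
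For each probability distribution $\pi$ on the edges, we construct a scheme
whose $\pi$-average load is at most $L$. Its loads will be integers bounded
independently of $\pi$, so only finitely many load vectors occur. By the
minimax theorem, some rational convex combination of them is at most $L$ on
every edge, which proves the lemma. (This passage from average to maximum
load is familiar from routing; see \cite{racke}.)

Fix $\pi$, and regard it as a length function on the edges. For each
terminal $t$, choose a tree of shortest paths into $t$ that spans all the
nodes that reach $t$. Let $B_t$ be the set of nodes whose distance to $t$
is at most $\rho$. Put $\ell=\lfloor m/(w+1)\rfloor+1$, so that
$m/\ell<w+1$.

{\it Step 1: cuts and taps.} Replace each edge by $\ell$ parallel
{\it arcs}. Add a node $s^*$ with a single arc to each source. For each
$t$, take a maximum family of arc-disjoint paths from $s^*$ to $B_t$, each
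stopped at its first node in $B_t$. There are at most $m$ paths. By
Menger's theorem, there is a node set $Z_t\ni s^*$, disjoint from $B_t$,
such that every arc leaving $Z_t$ lies on one of the paths, and every path
leaves $Z_t$ exactly once. Let $F_t$ be the set of original edges leaving
$Z_t$. Then $\ell|F_t|\le m$, so $|F_t|\le w$.

The paths use no arc with tail in $B_t$. We prolong them by visiting the
nodes $v\in B_t\setminus\{t\}$ in topological order. If at most $\ell$
paths currently end at $v$, prolong them along distinct arcs of the tree
edge leaving $v$, whose head is again in $B_t$. Otherwise leave them at
$v$, and call $v$ a {\it tap} of $t$. The paths remain arc-disjoint and do
not return to $Z_t$. Each now ends at a tap or at $t$. There are at most
$w$ taps, since more than $\ell$ paths end at each.

{\it Step 2: the common code.} Let the arc $(s^*,s_i)$ carry $X_i\in R$.
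Let every other arc carry a linear combination of the symbols entering its
tail, with coefficients to be chosen. This puts load $\ell$ on each edge.

Fix $t$. An arc with head outside $Z_t$ either leaves $Z_t$, or carries a
combination of earlier arcs with heads outside $Z_t$. By induction, the
symbols on the last arcs of the paths are obtained from the symbols on the
arcs leaving $Z_t$ by a square matrix. Its entries are integer polynomials
in the coefficients. It becomes a permutation matrix if the coefficients
are $1$ between consecutive arcs of the paths and $0$ elsewhere. By
Lemma~\ref{lem:ring}, one choice of $R$ and of the coefficients makes these
matrices invertible for all $t$.

If $s_i\notin Z_t$, then $(s^*,s_i)$ is an arc leaving $Z_t$. Therefore any
linear combination of the sources outside $Z_t$ is a sum of terms, each
computable at a tap of $t$ or at $t$. By adding these terms along the tree
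paths from the taps, we can deliver one such combination to $t$. This uses
one symbol on each edge of at most $w$ paths of length at most $\rho$. So
it adds at most $w\rho$ to the average load.

{\it Step 3: hubs.} Each edge of $F_t$ is used by a path of Step~1, so its
tail reaches $t$. The tail is outside $B_t$, so its tree path to $t$ has
length more than $\rho$. Call these at most $w$ tree paths the {\it long
paths} of $t$. Every source in $Z_t$ reaches the first node of a long path,
because its own path to $t$ must use an edge of $F_t$.

Sample $r$ edges independently from $\pi$, and call their heads
$h_1,\dots,h_r$ the {\it hubs}. Call $t$ {\it good} if each of its long
paths contains a sampled edge. This fails with probability at most
$w(1-\rho)^r\le w\ee^{-\rho r}$. Fix a sample for which at most
$nw\ee^{-\rho r}$ terminals are not good. For a good $t$, choosing one hub
on each long path gives a set $U_t\subseteq[r]$ with $|U_t|\le w$. Each hub
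indexed by $U_t$ reaches $t$, and each source in $Z_t$ reaches one of these
hubs.

For each $U\subseteq[r]$ with $1\le|U|\le w$, let $T_U$ be the sum of the
sources that reach $h_{\max U}$ but reach no $h_j$ with
$j\in U\setminus\{\max U\}$. Collect $T_U$ at $h_{\max U}$ along a tree,
and forward it to all terminals that this hub reaches. The network is
acyclic, so no edge is used in both stages. The total load of these
transmissions is at most $\sum_{j=1}^w\binom rj\le(\ee r/w)^w$.

{\it Step 4: decoding.} A good terminal $t$ receives $T_U$ for every
nonempty initial segment $U$ of $U_t$. Adding these counts every source
that reaches a hub of $U_t$ exactly once, and counts no other source. All
the other sources lie outside $Z_t$, and we deliver their sum as in Step~2.
Each terminal that is not good receives $S_{[m]}$ along a tree of its own,
which adds at most $1$ to each load.

The average load is thus at most
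$\ell+nw\rho+(\ee r/w)^w+nw\ee^{-\rho r}\le L$. Every load is an integer
not exceeding $\ell+n+2^r$, as required.
\end{proof}

\noindent{\it Proof of Theorem~\ref{th:main}:}
Assume $m=N$ and $n=M$. Put $\delta=\epsilon/2$ and
\[
\Lambda=\frac MN\ln N,\qquad \theta=\frac{\ln N}{\ln\Lambda},\qquad
w=\lfloor(1-\delta)\theta\rfloor .
\]
Since $\Lambda\ge\ln N$, it is large whenever $N$ is. If $w=0$, the claimed
rate is below $1/N$, and Theorem~\ref{th:e} suffices. Otherwise apply
Lemma~\ref{lem:main} with $\rho=1/(w\Lambda)$ and
$r=w\lceil2\Lambda\ln\Lambda\rceil$.

We have $w\le\ln N\le\Lambda$, so $\ee^{-\rho r}\le\Lambda^{-2}\le\rho$.
Also $nw\rho=N/\ln N$. For large $N$ we have
$\ee r/w\le\Lambda^{1+\delta}$, and hence
$(\ee r/w)^w\le N^{1-\delta^2}$. Therefore
\[
L\le\frac{N}{(1-\delta)\theta}+1+\frac{2N}{\ln N}+N^{1-\delta^2}.
\]
As $N/\theta\ge N\ln\ln N/\ln N$, the last three terms are $o(N/\theta)$,
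uniformly in $M$. So $1/L\ge(1-\epsilon)\theta/N$ for large $N$.
\hfill$\blacksquare$

\medskip
For $m=n$, Theorem~\ref{th:main} is nearly tight. The example below
generalizes the network of capacity $2/3$ in \cite{rds}. It follows the
method of \cite{rdas2,tr}, in which a few bottlenecks are forced to
determine many partial sums.

\begin{proposition}\label{pr:cube}
$C(N,N)\le\lceil\log_2(N+1)\rceil/N$, and this bound is witnessed by a
three-layer network.
\end{proposition}
\begin{proof}
Let $r=\lceil\log_2(N+1)\rceil$. The binary expansions of $1,\dots,N$ form
a family $\mathcal F$ of nonempty subsets of $[r]$, closed under taking
nonempty subsets. Index the sources and the terminals by $\mathcal F$.
Source $\sigma$ feeds the $b_j$ with $j\in\sigma$, and terminal $\tau$ sees
the $b_j$ with $j\in\tau$. By $(*)$, the $r$ bottleneck messages determine
$P_\tau=\sum_{\sigma\cap\tau\ne\emptyset}X_\sigma$ for every
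$\tau\in\mathcal F$. For $U\in\mathcal F$, inclusion--exclusion gives
\[
\sum_{\emptyset\ne\tau\subseteq U}(-1)^{|\tau|+1}P_\tau
=\sum_{\sigma\supseteq U}X_\sigma .
\]
By downward induction on $|U|$, the messages determine all $N$ sources.
Hence $rl\ge Nk$.
\end{proof}

Among three-layer networks, this example has the worst possible order.

\begin{theorem}\label{th:three}
Every connected three-layer network with $m=n=N$ has linear coding capacity
at least $(1/6-o(1))\ln N/N$. Hence the worst-case capacity of such
networks is $\Theta(\ln N/N)$.
\end{theorem}
\begin{proof}
Edges leaving a source carry its whole block, and edges leaving $v_j$ copy
$b_j$. So it is enough to bound the bottleneck loads.

Carry out Steps~1 and~2 above with $B_t=\{t\}$ and
$\ell=\lceil3N/\ln N\rceil\ge2$. At load $\ell$, each $t$ decodes every
source outside $Z_t$, and $|F_t|\le N/\ell$. At most one path passes
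through a source, so no edge of $F_t$ starts at a source. Each edge of
$F_t$ is thus $b_j$ or $(v_j,t)$ for some $b_j$ seen by $t$. Let $J_t$ be
the set of these $j$. For $s_i\in Z_t$, the set
$U_{it}=\{j\in J_t:i\in A_j\}$ is nonempty.

Let $n_j$ count the terminals with $j\in J_t$, so that
$\sum_jn_j\le N^2/\ell$. Consider only indices with $n_j>0$, and put
$y_j=\ell/n_j$. Call a set $U$ of indices {\it light} if
$\sum_{j\in U}y_j<1$. With $z=N/\ell$, the number of light sets is at most
\begin{align*}
\sum_U\ee^{z(1-\sum_{j\in U}y_j)}&=\ee^z\prod_j(1+\ee^{-zy_j})\\
&\le\exp\Big(z+\sum_j\frac1{zy_j}\Big)\le\ee^{2z}\le N^{2/3}.
\end{align*}

For each nonempty light $U$, send the sum of the sources in
$\bigcap_{j\in U}A_j$ over $b_{\min U}$. Terminal $t$ adds these sums, with
signs $(-1)^{|U|+1}$, over the nonempty light $U\subseteq J_t$. Let
$c_{it}$ be the resulting coefficient of $X_i$. Subsets of light sets are
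light, so $c_{it}=1$ if $s_i\in Z_t$ and $U_{it}$ is light. The terminal
can itself correct the coefficients of the sources outside $Z_t$.

It remains to deliver the sum of $(1-c_{it})X_i$ over the $s_i\in Z_t$ for
which $U_{it}$ is not light. Use blocks $X_i\in R^k$, with $k$ divisible by
all $n_j$. For each $t$ and $j\in J_t$, reserve $ky_j$ symbols of $b_j$ for
$t$. This adds load $n_jy_j=\ell$. Attach a vector of $R^k$ to each
reserved symbol, so that any $k$ vectors of the same terminal form a basis.
Lemma~\ref{lem:ring} provides these vectors together with the coefficients
of Step~2.

If $U_{it}$ is not light, then $s_i$ feeds at least $k$ symbols reserved
for $t$. Expand $(1-c_{it})X_i$ in their vectors, and let each reserved
symbol be the sum of the coefficients it gets from all such sources. By
combining its reserved symbols with their vectors, $t$ obtains the required
correction. The total load is at most $2\ell+N^{2/3}=(6+o(1))N/\ln N$. The
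last assertion follows from Proposition~\ref{pr:cube}.
\end{proof}

Finally, far fewer than $3^m$ terminals can bring the capacity down to
order $1/m$. We use a theorem of Fischer et al.\ \cite{fischer}, as stated
in \cite{fhs}: for arbitrarily large $\nu$, there is a graph on $\nu$
vertices whose edges are partitioned into $\nu^{\Omega(1/\ln\ln\nu)}$
induced matchings, each of size $\nu/6-o(\nu)$.

\begin{proposition}\label{pr:rs}
For infinitely many $m$, there is an $n\le m^{O(\ln\ln m)}$ with
$C(m,n)\le7/m$.
\end{proposition}
\begin{proof}
Take a source for each of the $m$ matchings. For each vertex $u$, take a
bottleneck with message $Y_u$, fed by the set $A_u$ of matchings that cover
$u$. Take a terminal for each vertex, seeing its bottleneck, and one for
each edge, seeing the bottlenecks of both ends. Then
$n\le\nu^2\le m^{O(\ln\ln m)}$.

If $uv$ lies in matching $i$, then $A_u\cap A_v=\{i\}$, since the matchings
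are induced and edge-disjoint. By $(*)$ and Lemma~\ref{lem:ent},
$I(X_i;Y_u)+I(X_i;Y_v)\ge1$. By independence of the sources,
$\sum_iI(X_i;Y_u)\le H(Y_u)\le\lambda$. Summing over the edges gives
$m\nu/7\le\nu\lambda$ for large $\nu$.
\end{proof}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l||l|}
\hline
Connected networks with & Lower bound of \cite{rds} &
Lower bound here (linear codes) & Upper bound (all codes)\\\hline\hline
$N=4$ & $1/2$ & $5/9$ & $5/9$ \ (for $m=4$, $n\ge10$)\\\hline
$N\ge5$, any $M$ & $2/N$ & $\ee/(N+\ee-1)$ &
$(2+\sqrt2)/N$ \ (for $n\ge3^m$)\\\hline
$m=n=N$ & $2/N$ & $(1-o(1))\ln N/(N\ln\ln N)$ &
$\lceil\log_2(N+1)\rceil/N$\\\hline
$m=n=N$, three layers & $2/N$ & $(1/6-o(1))\ln N/N$ &
$\lceil\log_2(N+1)\rceil/N$\\\hline
\end{tabular}
\caption{Bounds on the worst-case capacity}
\label{table:bounds}
\end{table*}

\section{Discussion}
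\label{sec:disc}

Table~\ref{table:bounds} collects the bounds. They confirm the suspicion in
\cite{rds} that $2/N$ is loose, and show that the extent depends on the
larger of $m$ and $n$. The loss is an unbounded factor when $M=N^{1+o(1)}$.
It is a factor of at most $1+1/\sqrt2$ when $n\ge3^m$.

Three gaps remain. For general networks with $m=n$, our bounds differ by a
factor of order $\ln\ln N$. By Theorem~\ref{th:three}, an upper bound of
smaller order cannot come from three-layer networks. For unrestricted $M$,
we have placed the best asymptotic constant between $\ee$ and $2+\sqrt2$,
but have not determined it. Finally, Theorem~\ref{th:main} and
Proposition~\ref{pr:rs} do not decide whether polynomially many terminals
can force capacity $O(1/m)$.

\end{document}
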